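# OMITTED CLUSTER-LEVEL VARIABLES IN A SEMIPARAMETRIC MODEL: ONE IS EASIER TO DETECT THAN TWO

Claude

*Autonomous unpublished manuscript*

In the varying-coefficient model for cluster data of Zhang, Fan and Sun, observed cluster-level variables explain all differences in shape between the clusters' coefficient functions, and the error variance can be estimated at the root-$n$ rate. We study what remains of this when $r$ cluster-level variables are omitted. We assume $m$ clusters of bounded size at least two, bounded covariates with a nondegenerate design, homoscedastic errors, finite fourth moments, and coefficients of known Hölder smoothness $s\ge d/2$ in a $d$-dimensional index. The smallest omitted variance that can be detected is of order $m^{-2s/(4s+d)}$ for each fixed $r\ge2$. For $r=1$, the dimension $d$ in this exponent is replaced by $d(d+2)/(2d+2)$. The reason is that a single coefficient function must vanish in order to change sign, which leaves a trace in the conditional variance. The same two rates give the optimal length, under correct specification, of a confidence interval for the error variance that remains valid under omission. For point estimation, the minimax rate is $m^{-2s/(4s+d)}$ when $r\ge2$, and the same up to a logarithmic factor when $r=1$. Thus a single omission already rules out the root-$n$ rate.

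*Key words and phrases.* Varying-coefficient models, omitted variables, functional random effects, minimax testing, honest confidence intervals.

## 1. Introduction.

1.1. *Preamble.* Zhang, Fan and Sun [18] let the coefficient functions of a cluster depend linearly on observed cluster-level variables, and add a random effect that is constant in the index. Their Theorem 3 shows that, for a scalar index and twice differentiable coefficients, the error variance $\sigma^2$ has a root-$n$ consistent estimator. Within their model, this rate is the best possible. We ask whether it extends to an incomplete list of cluster-level variables, and how well the data can reveal that the list is incomplete.

An omitted cluster-level variable acts as a functional random effect of rank one, so the closest literature concerns sparsely observed functional data. Yao, Müller and Wang [17] and Li and Hsing [12] estimate $\sigma^2$ at nonparametric rates by comparing the variance with the diagonal of a smoothed covariance. Chen, Xiao and Staicu [5] and Cai, Li and Hu [3] develop inference for covariance structure. Recent minimax results concern principal components (Yan and Yao [16]) and goodness of fit of the mean (Patilea and Saidi [14]). For independent observations, Kotekal and Kundu [9] give minimax rates for testing heteroscedasticity. Slower than root-$n$ estimation of a constant variance is studied in [1, 6, 15], where it is caused by a rough mean, with $s<d/4$.

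We know of no earlier result in which the minimax detection exponent of a functional random effect changes between rank one and rank two. Establishing this change, with upper and lower bounds that match up to constants, is our main purpose.

1.2. *A motivating example.* In the study of birth intervals in Bangladesh in [18], the index is the year of marriage. The cluster-level variables are the administrative division and an indicator of rural residence. Access to family planning is named there as a source of dependence within clusters, but it is not among the covariates. If its effect changes over the years, a constant random effect cannot absorb it.

Let $W_{ij}=(X_{ij},U_{ij})\in\mathbb R^p\times[0,1]^d$ be the individual-level variables and $Z_i\in\mathbb R^q$ the observed cluster-level variables. Write $\tilde x=(1,x^T)^T$ for any vector $x$, and put $\Gamma_{ij}=\tilde Z_i\otimes\tilde X_{ij}$. For $j\le n_i$ and $i\le m$, consider

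$$
y_{ij}=\Gamma_{ij}^T\theta(U_{ij})+X_{ij}^Te_i+\sum_{l=1}^r\xi_{il}\,g_l(W_{ij})+\varepsilon_{ij},\qquad g_l(x,u)=\varphi_l(u)+x^T\psi_l(u). \tag{1.1}
$$

The unobserved $\xi_{il}$ enter in the same way as the coordinates of $Z_i$. They are standardized, and uncorrelated with each other and with $Z_i$ and $e_i$. For $r=0$ and $d=1$, this is model (1.4) of [18], with the intercept function used in the numerical sections of that paper. Cluster sizes are bounded, so $n=\sum_i n_i\asymp m$.

We measure the omission by the variance that a constant random slope cannot absorb,

$$
D=\sum_{l=1}^r\min_{c\in\mathbb R^p}E\{g_l(W)-X^Tc\}^2.
$$

Let $\mathcal P_r$ be the class of models (1.1) satisfying conditions (1)–(5) in the Appendix. These require cluster sizes of at least two, bounded covariates with a nondegenerate design, i.i.d. errors, four moments, and Hölder smoothness $s\ge d/2$. The classes increase with $r$. Define

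$$
\rho_1=m^{-2s/(4s+d_1)},\quad d_1=\frac{d(d+2)}{2d+2},\qquad\qquad \rho_r=m^{-2s/(4s+d)}\quad(r\ge2). \tag{1.2}
$$

Over these classes we prove the following minimax rates.

| Problem | $r=1$ | fixed $r\ge2$ |
|---|---|---|
| Smallest detectable $D$ | $\rho_1$ | $\rho_2$ |
| Length on $\mathcal P_0$ of an interval for $\sigma^2$ valid on $\mathcal P_r$ | $\rho_1$ | $\rho_2$ |
| Point estimation of $\sigma^2$ | $\rho_2$, up to a logarithmic factor | $\rho_2$ |

For $d=1$ and $s=2$, as in [18], the rates are $\rho_1=m^{-16/35}$ and $\rho_2=m^{-4/9}$. For large $d$, we have $d_1\approx d/2$.

Here is an informal explanation. Suppose that $\psi_l=0$ and that the $\varphi_l$ have amplitude $a$. Smoothness allows them to oscillate on the scale $h=a^{1/s}$. Products of residuals within a cluster detect a function that keeps its sign over cubes of side $1/k$, once $ma^4\gg k^d$. Squared residuals detect variation in $\sum_l\varphi_l^2$.

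Two functions $a\cos\vartheta$ and $a\sin\vartheta$ can oscillate rapidly while the sum of their squares stays constant. A single function must vanish between regions of opposite sign. This creates walls of thickness $h$, filling a fraction $kh$ of the domain, on which the variance is disturbed by about $a^2$. The walls become visible when $a^4kh\gg h^{-d/2}/m$. Balancing the two detection conditions gives $a^2\asymp\rho_1$.

Section 2 constructs the estimators. Section 3 gives the basic lower bound and treats point estimation. Section 4 treats intervals and tests. The Appendix contains the conditions and all proofs.

## 2. Estimation procedure.

The procedures may use the constants defining $\mathcal P_r$, including $s$, but not the design density. Split the clusters into three parts, each of size at least $\lfloor m/3\rfloor$. Only the first two members of each cluster are used.

For an integer $k\ge1$, divide $[0,1]^d$ into $k^d$ equal cubes. Let $H_k(u)$ be the orthonormal Legendre basis of the piecewise polynomials of total degree at most $2\lceil s\rceil$. Each coordinate of $H_k$ is supported on one cube, and $\|H_k(u)\|^2\le Ck^d$.

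By conditions (1)–(3), all population Gram matrices below have eigenvalues in a fixed interval $[c_0,C]$ with $c_0>0$. Before inverting an empirical Gram matrix, we always raise any eigenvalue below $c_0$ to $c_0$.

2.1. *Estimation of functional coefficients.* On the first part, regress $y_{i1}$ on $H_{k_0}(U_{i1})\otimes\Gamma_{i1}$, where $k_0=\lceil m^{1/(2d)}\rceil$. Clip each fitted coefficient function to $[-L,L]$, where $L$ is the Hölder radius, and call the result $\hat\theta$. On the other two parts, form the residuals

$$
R_{ij}=y_{ij}-\Gamma_{ij}^T\hat\theta(U_{ij}).
$$

2.2. *Estimation of $\sigma^2$ and $D$.* For $w=(x,u)$, put $A_k(w)=H_k(u)\otimes\tilde x$ if $k\ge1$, and $A_0(w)=x$. Let $\hat G_k$ be the empirical Gram matrix of $A_k(W_{i1})$ on the second part. With "ave" denoting the average over the third part, define

$$
\hat\sigma_k^2=\operatorname{ave}\{R_{i1}^2-R_{i1}R_{i2}A_k(W_{i1})^T\hat G_k^{-1}A_k(W_{i2})\},\qquad \hat D=\hat\sigma_0^2-\hat\sigma_k^2. \tag{2.1}
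$$

The subtracted term is a projection estimator of a quadratic functional, in the manner of Laurent [10].

Let $\Pi_k$ be the projection in $L^2(P_W)$ onto the span of the coordinates of $A_k$, and let $\|\cdot\|_P$ be the norm of that space. The leading bias of $\hat\sigma_k^2$ is

$$
D_k=\sum_{l=1}^r\|g_l-\Pi_kg_l\|_P^2.
$$

We have $D_0=D$, and Taylor's formula gives $D_k\le Ck^{-2s}$ for $k\ge1$.

## 3. Asymptotic properties.

The first theorem says how large an omission can go unnoticed. We write TV for the total variation distance between laws of the whole sample.

THEOREM 1. *Assume conditions (1)–(5), and fix $r\ge1$ and $\alpha\in(0,1)$. There is $c>0$ such that the following holds for all large $m$. For every $P^0\in\mathcal P_0$ with $N(0,1)$ errors, there is a prior on $\mathcal P_r$ under which $\sigma^2$ is nonrandom,*

$$
\sigma^2\le1-c\rho_r,\qquad D\ge c\rho_r,
$$

*and the mixture law $\bar P$ of the sample satisfies $\mathrm{TV}(\bar P,P^0)\le\alpha$. The prior leaves $\theta$ and the laws of $W$ and $(Z,e)$ unchanged, and it has Gaussian $\xi$ and $\varepsilon$.*

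REMARK. Take an estimator of $\sigma^2$ that is root-$n$ consistent at $P^0$, such as that of [18] when its conditions hold, and any specification test of level $\alpha_0$. By Theorem 1, there are models with one omitted variable under which, with probability at least $1-\alpha_0-\alpha-o(1)$, the test accepts and the estimator is too large by at least $c\rho_1/2\gg n^{-1/2}$. No preliminary test can therefore protect root-$n$ inference.

THEOREM 2. *Assume conditions (1)–(5), and let $\mathcal R_r=\inf_{\tilde\sigma^2}\sup_{\mathcal P_r}E|\tilde\sigma^2-\sigma^2|$. For all large $m$,*

$$
c\rho_2\le\mathcal R_r\le C\rho_2\quad\text{for each fixed }r\ge2,
$$

*and*

$$
c\rho_2\Big(\frac{\log\log m}{\log m}\Big)^2\le\mathcal R_1\le C\rho_2 .
$$

*The upper bounds hold for $\hat\sigma_k^2$ with $k=\lceil m^{1/(4s+d)}\rceil$.*

We do not determine the logarithmic factor in $\mathcal R_1$. The rates of the next section have no such gap.

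## 4. Confidence intervals and hypothesis test.

By Theorem 2, no estimator has error of order $\rho_1$ throughout $\mathcal P_1$. When $r=1$, however, the data provide a bound on the bias, and this bound is small when nothing is omitted.

4.1. *Estimation of a bound for the bias.* For $r\ge2$, take

$$
k=K=\lceil m^{1/(4s+d)}\rceil,\qquad \hat\omega=\rho_2 .
$$

For $r=1$, we use a coarse and a fine partition. With $h_*=m^{-1/(4s+d_1)}$, put

$$
k=\lceil h_*^{-(d+2)/(2d+2)}\rceil,\qquad b=\lceil h_*^{-d/(2d+2)}\rceil,\qquad K=kb.
$$

In both cases let $h=1/K$. Then

$$
h^{2s}\asymp\rho_r,\qquad mh^{4s}\asymp k^d. \tag{4.1}
$$

For $r=1$ we also have

$$
K^d\asymp b^{2d+2},\qquad K^{d/2}/m\asymp h^{4s}/b. \tag{4.2}
$$

It remains to define $\hat\omega$ for $r=1$. Let $x^{[2]}$ be an orthonormal basis in $L^2(\nu)$ of the polynomials in $x$ of degree at most two, where $\nu$ is the reference measure of condition (2). On the second part, regress $R_{i1}^2$ on $X_{i1}^{[2]}$. Project the coefficient vector onto a fixed ball that contains all possible population coefficient vectors, and call the fitted polynomial $\hat v(x)$. On the third part, set

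$$
Y_i=\{R_{i1}^2-\hat v(X_{i1})\}\,H_K(U_{i1})\otimes X_{i1}^{[2]}.
$$

Let $\hat V$ be the average of $Y_i^TY_{i'}$ over pairs $i\ne i'$, and define

$$
\hat\omega=\rho_1\{1+mK^{-d/2}\max(\hat V,0)\}.
$$

THEOREM 3. *Assume conditions (1)–(5), and fix $r\ge1$ and $\alpha\in(0,1)$. There is $C_\alpha$ such that, for all large $m$,*

$$
\inf_{\mathcal P_r}P\big(|\hat\sigma_k^2-\sigma^2|+|\hat D-D|\le C_\alpha\hat\omega\big)\ge1-\alpha,\qquad
\inf_{\mathcal P_0}P(\hat\omega\le C_\alpha\rho_r)\ge1-\alpha .
$$

4.2. *Optimal intervals and tests.* Theorems 1 and 3 together determine the rates of both problems.

THEOREM 4. *Assume conditions (1)–(5), and fix $r\ge1$ and $\alpha\in(0,1/3)$. There are $c,C>0$ such that the following hold for all large $m$.*

(i) *The interval $\hat\sigma_k^2\pm C_\alpha\hat\omega$ covers $\sigma^2$ with probability at least $1-\alpha$ throughout $\mathcal P_r$. Throughout $\mathcal P_0$, its length is at most $C\rho_r$ with probability at least $1-\alpha$.*

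(ii) *Any interval with coverage at least $1-\alpha$ throughout $\mathcal P_r$ has length at least $c\rho_r$, with probability at least $1-3\alpha$, under every member of $\mathcal P_0$ with $N(0,1)$ errors.*

For testing, define

$$
\mathcal T_r(t)=\inf_{\text{tests}}\Big\{\sup_{\mathcal P_0}P(\text{reject})+\sup_{\mathcal P_r:\,D\ge t}P(\text{accept})\Big\}.
$$

THEOREM 5. *Assume conditions (1)–(5), and fix $r\ge1$ and $\alpha\in(0,1)$. There are $c,C>0$ such that, for all large $m$,*

$$
\mathcal T_r(C\rho_r)\le\alpha,\qquad \mathcal T_r(c\rho_r)\ge1-\alpha .
$$

## APPENDIX

Fix integers $p,q,r\ge0$ and $d\ge1$, numbers $s\ge d/2$ and $L\ge12$, and a probability measure $\nu$ on $\mathbb R^p$. The class $\mathcal P_r$ is defined by the following conditions.

(1) The sizes $n_i$ are nonrandom, with $2\le n_i\le L$. The collections $\{W_{ij}\}$, $\{(Z_i,e_i,\xi_i)\}$ and $\{\varepsilon_{ij}\}$ are independent of each other, and each is i.i.d.

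(2) The law $P_W$ has a density between $1/L$ and $L$ with respect to the product of $\nu$ and Lebesgue measure on $[0,1]^d$. The support $\mathcal X$ of $\nu$ is compact, and no product of two nonzero affine functions vanishes on all of $\mathcal X$.

(3) The coordinates of $Z$ are bounded by $L$, and $E\tilde Z\tilde Z^T\succeq L^{-1}I$.

(4) The error $\varepsilon$ and the coordinates of $e$ and $\xi$ have fourth moments at most $L$. Also $E\varepsilon=0$, $Ee\tilde Z^T=0$, $E\xi\tilde Z^T=0$, $E\xi e^T=0$ and $E\xi\xi^T=I_r$. We write $\sigma^2=E\varepsilon^2$ and $\Sigma=Eee^T$.

(5) Each coordinate of $\theta$, $\varphi_l$ and $\psi_l$ has $s$-Hölder norm at most $L$. That is, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

The last part of condition (2) holds whenever $\nu$ has a density, but it excludes binary coordinates of $X$. It is the complement property of real phase retrieval [2]. By compactness, it gives

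$$
\sup_{x\in\mathcal X}|(\tilde x^T\beta)(\tilde x^T\beta')|\ge c\|\beta\|\|\beta'\|\qquad\text{for all }\beta,\beta'. \tag{A.1}
$$

Only the upper bounds at rate $\rho_1$ use (A.1). Everywhere else it is enough that $\int\tilde x\tilde x^Td\nu$ be positive definite.

Constants $c,C$ depend only on $p,q,r,d,s,L,\nu$ and, in probability statements, on $\alpha$. For lattice points, $|\cdot|$ is the maximum norm. We begin with five lemmas.

LEMMA 1. *Let $\mathcal E=\int\|\hat\theta-\theta\|^4du$. Uniformly over $\mathcal P_r$ and $k\ge0$,*

$$
E\mathcal E\le C/m,\qquad E|\hat\sigma_k^2-\sigma^2-D_k|\le C\{(1+k^d)/m\}^{1/2}.
$$

PROOF. The Gram matrices are block diagonal, with one block of bounded size for each cube. Raising eigenvalues is the Frobenius projection onto the convex set $\{G\succeq c_0I\}$. It therefore does not increase the error of any block.

Fix a cube $I$ of side $1/k_0$. Let $S_I$ be the corresponding regressors, and put $G_I=ES_IS_I^T$ and $\mathbf t_I=ES_Iy$. By conditions (1) and (4), $\mathbf t_I=ES_I\Gamma^T\theta(U)$. Let $\mathbf b_I$ be the coefficient vector of a Taylor polynomial of $\theta$ on $I$, so that $\|\mathbf b_I\|\le Ck_0^{-d/2}$. Then

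$$
\hat{\mathbf b}_I-\mathbf b_I=\hat G_I^{-1}\{(\hat{\mathbf t}_I-\mathbf t_I)+(\mathbf t_I-G_I\mathbf b_I)+(G_I-\hat G_I)\mathbf b_I\}. \tag{A.2}
$$

Multiply by $k_0^{d/2}$. The middle term in braces is then $O(k_0^{-s})$. The other two are controlled by centered averages of i.i.d. variables bounded by $Ck_0^d1\{U\in I\}(1+|y|)$. Since $E(y^4\mid W)\le C$,

$$
E\sup_I\|\hat\theta-\theta\|^4\le C\big(k_0^{-4s}+k_0^{2d}/m^2+k_0^{3d}/m^3\big)\le C/m,
$$

where we used $s\ge d/2$. This proves the first claim.

Now condition on the first two parts. On the third part, $R_{ij}=F_i(W_{ij})+\varepsilon_{ij}$, where

$$
F_i(w)=x^Te_i+\sum_l\xi_{il}g_l(w)+F_i^*(w),\qquad F_i^*(w)=(\tilde Z_i\otimes\tilde x)^T(\theta-\hat\theta)(u).
$$

The function $F_i$ is independent of the $W_{ij}$ and $\varepsilon_{ij}$, its summands are uncorrelated, and $E\sup|F_i|^4\le C$. With $\mathbf c=\int A_kF_i\,dP_W$, the conditional mean of $\hat\sigma_k^2$ is

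$$
\sigma^2+E\|F_i\|_P^2-E\,\mathbf c^T\hat G_k^{-1}\mathbf c .
$$

If $\hat G_k$ is replaced by its population value $G_k$, this becomes

$$
\sigma^2+E\|F_i-\Pi_kF_i\|_P^2=\sigma^2+D_k+O(\mathcal E^{1/2}).
$$

Let $k\ge1$. Each of the $k^d$ blocks of $\mathbf c$ has second moment at most $Ck^{-d}$. Each block of $\hat G_k^{-1}-G_k^{-1}$ has expected norm at most $C(k^d/m)^{1/2}$. The replacement therefore costs at most $C(k^d/m)^{1/2}$ in expectation.

Finally, $A_k(W_{i1})^T\hat G_k^{-1}A_k(W_{i2})$ is bounded by $Ck^d$. It vanishes unless $U_{i1}$ and $U_{i2}$ share a cube, which has probability at most $Ck^{-d}$. The conditional variance of $\hat\sigma_k^2$ is thus at most $Ck^d/m$. For $k=0$, the same argument applies with a single block. $\square$

The next lemma expresses the cost of changing sign. It is a discrete relative of the inequality between interfacial energy and length scale used by Kohn and Otto [8].

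LEMMA 2. *Let $\beta$ be a continuous vector-valued function on $[0,1]^d$, let $\beta_0$ be a vector, and let $\tau>0$ and $K=kb$. Suppose that for each closed cube $I$ of the partition of side $1/K$ there is $t_I\ge0$ such that, on $I$,*

$$
\|\beta-\beta_0\|\,\|\beta+\beta_0\|\le t_I+\tau\big(\sup_I\|\beta\|+\|\beta_0\|+\tau\big).
$$

*Put $T=K^{-d}\sum_It_I^2$. Then there is a function $\bar\beta$, constant on each cube of the partition of side $1/k$, such that*

$$
\int\|\beta-\bar\beta\|^2du\le C(\tau^2+b\,\tau^{-2}T).
$$

PROOF. Put $a=\|\beta_0\|$ and $\delta_I=\max_I\min(\|\beta-\beta_0\|,\|\beta+\beta_0\|)$. At a maximizing point, the larger of the two norms is at least $\max(a,\delta_I)$. Also $\sup_I\|\beta\|\le a+\delta_I$. Hence

$$
\delta_I\max(a,\delta_I)\le t_I+3\tau\max(a,\delta_I)+\tau^2 .
$$

It follows that

$$
\delta_I\le8\tau\qquad\text{or}\qquad\delta_I\max(a,\delta_I)\le2t_I. \tag{A.3}
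$$

In particular,

$$
K^{-d}\sum_I\delta_I^2\le64\tau^2+2T^{1/2}\le65\tau^2+\tau^{-2}T. \tag{A.4}
$$

If $a\le8\tau$, then (A.4) proves the lemma with $\bar\beta=0$.

Suppose that $a>8\tau$, and call $I$ bad if $\delta_I\ge a$. By (A.3), a bad cube has $t_I\ge a^2/2$. The number of bad cubes is therefore $N_0\le4K^dT/a^4$.

Let $\varsigma(u)$ be the sign of $\beta(u)^T\beta_0$, with the sign of zero taken to be one. Then $\|\beta-\varsigma\beta_0\|\le\delta_I$ on $I$. A cube containing a zero of $\beta^T\beta_0$ is bad. So $\varsigma$ is constant on each good cube, and it agrees on good cubes that share a face. Let $\varsigma_I$ be its value at the center of $I$. At most $2dN_0$ faces separate cubes with different values of $\varsigma_I$.

Within a coarse cube, join each ordered pair of its $b^d$ fine cubes by the path that changes the coordinates in order. At most $b^{d+1}$ of these paths cross any given face. Averaging over the endpoint, we find a fine cube $I'$ for which $\#\{I:\varsigma_I\ne\varsigma_{I'}\}$ is at most $b$ times the number of separating faces in the coarse cube. Set $\bar\beta=\varsigma_{I'}\beta_0$ on that coarse cube. Then

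$$
\int\|\varsigma\beta_0-\bar\beta\|^2du\le4a^2K^{-d}(1+2db)N_0\le CbT/a^2\le Cb\,\tau^{-2}T .
$$

Together with (A.4), this proves the lemma. $\square$

We now prepare the lower bounds. Fix $P^0\in\mathcal P_0$ with $N(0,1)$ errors, and keep its $\theta$ and its laws of $W$ and $(Z,e)$. Take $\psi_l=0$, errors $N(0,\sigma^2)$ with $\sigma^2\in[1/2,2]$, and an independent $\xi\sim N(0,I_r)$. Write $\Phi=(\varphi_1,\dots,\varphi_r)^T$. By condition (2),

$$
D\ge c\int\|\Phi\|^2du. \tag{A.5}
$$

Let $P_{\Phi,\sigma}$ be the joint law of all pairs $(W_{ij},y_{ij}^\circ)$, where $y^\circ_{ij}=\xi_i^T\Phi(U_{ij})+\varepsilon_{ij}$. The actual sample is obtained from these pairs by a randomization that does not depend on $(\Phi,\sigma)$. It therefore suffices to bound distances between the reduced laws.

Let $Q_v$ be the law under which, given the $W_{ij}$, the $y^\circ_{ij}$ are independent $N(0,v(U_{ij}))$. The reduced law of $P^0$ is $Q_1$.

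We use the second moment method [7] and a Gaussian identity familiar from spiked covariance testing [4]. If $\Delta,\Delta'$ are symmetric with operator norms less than one, direct integration gives

$$
\int\frac{dN(0,I+\Delta)\,dN(0,I+\Delta')}{dN(0,I)}=\det(I-\Delta\Delta')^{-1/2}. \tag{A.6}
$$

LEMMA 3. *Let $\Phi$ be random, with $\|\Phi(u)\|^2=a^2\kappa(u)$ for a nonrandom function $\kappa\le3^d$. Suppose that, for all $l$, all real $t$ and all measurable $f$ with $|f|\le1$,*

$$
E\exp\Big(t\int\varphi_lf\,du\Big)\le\exp(t^2a^2\Lambda/2). \tag{A.7}
$$

*Then, with $v=\sigma^2+a^2\kappa$,*

$$
\mathrm{TV}(EP_{\Phi,\sigma},Q_v)\le C(ma^4\Lambda+ma^8)^{1/2}.
$$

PROOF. We may assume that $ma^4\Lambda+ma^8$ is below a small constant. Given the covariates, the variables $y^\circ_{ij}/v(U_{ij})^{1/2}$ of cluster $i$ have covariance $I+\Delta$. The matrix $\Delta$ has zero diagonal, and

$$
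\Delta_{jj'}=\frac{\Phi(U_{ij})^T\Phi(U_{ij'})}{\{v(U_{ij})v(U_{ij'})\}^{1/2}},\qquad j\ne j'.
$$

Let $\Delta'$ correspond to an independent copy $\Phi'$. Both matrices are $O(a^2)$, so (A.6) is at most $1+\frac12\operatorname{tr}(\Delta\Delta')+Ca^8$. The mean of the trace over the covariates is

$$
n_i(n_i-1)\sum_{l,l'}O_{ll'}^2,\qquad O_{ll'}=E_U\{\varphi_l(U)\varphi'_{l'}(U)/v(U)\}.
$$

Given $\Phi'$, (A.7) shows that $O_{ll'}$ is sub-Gaussian with variance proxy $Ca^4\Lambda$. A sub-Gaussian variable $O$ with proxy $z$ satisfies $Ee^{tO^2}\le(1-2tz)^{-1/2}$ for $0\le2tz<1$. Multiplying over the clusters and applying Jensen's inequality over the $r^2$ pairs $(l,l')$, we get

$$
1+\chi^2(EP_{\Phi,\sigma},Q_v)\le e^{Cma^8}E\exp\Big(Cm\sum_{l,l'}O_{ll'}^2\Big)\le e^{Cma^8}(1-Cma^4\Lambda)^{-1/2}.
$$

The lemma follows from $\mathrm{TV}^2\le\chi^2$. $\square$

Let $h=1/K$ and $\mathcal L=\{0,\dots,K\}^d$. Fix a smooth function $B:\mathbb R^d\to[0,1]$ that is positive exactly on $(-1,1)^d$ and equals one on $[-1/2,1/2]^d$. With $M=\lceil s\rceil+1$, define for $\lambda\in\mathcal L$

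$$
B_\lambda(u)=B(u/h-\lambda),\qquad \chi_\lambda=B_\lambda^{2M}\Big/\sum_{\lambda'\in\mathcal L}B_{\lambda'}^{2M}.
$$

On $[0,1]^d$, the denominator is at least one and $\sum_\lambda\chi_\lambda=1$. Two nodes are called adjacent if $|\lambda-\lambda'|=1$.

LEMMA 4. *Let $\kappa_\lambda\in[0,3^d]$ and $\kappa=\sum_\lambda\kappa_\lambda\chi_\lambda$. For each connected component $\mathcal C$ of $\{\lambda\in\mathcal L:\kappa_\lambda>0\}$, let $\varsigma_{\mathcal C}$ be an independent uniform sign. Put*

$$
\varphi=a\sum_{\mathcal C}\varsigma_{\mathcal C}f_{\mathcal C},\qquad f_{\mathcal C}=\Big(\sum_{\lambda\in\mathcal C}\kappa_\lambda\chi_\lambda\Big)^{1/2}.
$$

*Then $\varphi^2=a^2\kappa$, the $s$-Hölder norm of $\varphi$ is at most $Cah^{-s}$, and (A.7) holds with $\Lambda=Ch^{2d}\sum_{\mathcal C}(\#\mathcal C)^2$.*

PROOF. We have $B_\lambda B_{\lambda'}=0$ unless $|\lambda-\lambda'|\le1$. The sets $\{f_{\mathcal C}>0\}$ are therefore disjoint, which gives $\varphi^2=a^2\kappa$.

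The function $\mathcal N(z)=(\sum_jz_j^{2M})^{1/2}$ is smooth away from the origin and homogeneous of degree $M$. Hence it is of class $C^{M-1}$ everywhere. Near any point at most $3^d$ of the $B_\lambda$ are nonzero, and

$$
f_{\mathcal C}=\mathcal N\big((\kappa_\lambda^{1/(2M)}B_\lambda)_{\lambda\in\mathcal C}\big)\big/\mathcal N\big((B_\lambda)_{\lambda\in\mathcal L}\big).
$$

By the chain rule, the derivatives of $\varphi$ of order $j\le\lceil s\rceil$ are bounded by $Cah^{-j}$, uniformly in the $\kappa_\lambda$. Interpolating between the two highest orders gives the Hölder bound.

Finally, $|\int f_{\mathcal C}f\,du|\le Ch^d\,\#\mathcal C$ whenever $|f|\le1$. So (A.7) follows from $\cosh t\le e^{t^2/2}$. $\square$

The last lemma adapts the duality between moment matching and polynomial approximation used by Lepski, Nemirovski and Spokoiny [11].

LEMMA 5. *Let $\epsilon\in(0,1)$, let $J\ge1$ be an integer, and put $\delta=\epsilon/(4J^2)$. There are probability measures $\mu_0$ on $[0,1]$ and $\mu_1$ on $[\delta,1]$, with equal moments up to order $J$, such that $\mu_0\{0\}\ge1-\epsilon$ and $\mu_1\{\delta\}\ge1-\epsilon$.*

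PROOF. For a polynomial $f$ of degree at most $J$, Markov's inequality states that $\sup_{[0,1]}|f'|\le2J^2\sup_{[0,1]}|f|$. It implies that $\sup_{[0,1]}|f|\le2\sup_{[\delta,1]}|f|$, and then that

$$
|f(0)-f(\delta)|\le\epsilon\sup_{[\delta,1]}|f| .
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_*$ on $[\delta,1]$, of total variation at most $\epsilon$, such that $f(0)-f(\delta)=\int f\,d\mu_*$ for all such $f$. Taking $f=1$ shows that $\mu_*^+$ and $\mu_*^-$ have equal mass. Add a unit atom at $0$ to $\mu_*^-$, add a unit atom at $\delta$ to $\mu_*^+$, and normalize both measures. $\square$

PROOF OF THEOREM 1. Use the scales of Section 4.1. Put $a=\gamma h^s$ and $\sigma^2=1-a^2$, where $\gamma\in(0,1)$ is a small constant. The constants $C$ below do not depend on $\gamma$. By (4.1),

$$
ma^4\asymp\gamma^4k^d,\qquad ma^8\le Ch^{4s-d}\to0 .
$$

*The case $r\ge2$.* Let $T_\lambda$, $\lambda\in\mathcal L$, be independent and uniform on $\{0,1\}$. Put

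$$
\vartheta=\pi\sum_\lambda T_\lambda B_\lambda,\qquad \Phi=a(\cos\vartheta,\sin\vartheta,0,\dots,0)^T .
$$

The Hölder norms are at most $C\gamma$, so the model lies in $\mathcal P_r$ for small $\gamma$. We have $\|\Phi\|^2=a^2$, and $D\ge ca^2$ by (A.5).

On the cube of side $h$ centered at $h\lambda$, the function $\Phi$ is $(-1)^{T_\lambda}$ times a function of the $T_{\lambda'}$ at adjacent nodes. Divide the nodes into $2^d$ classes according to the parities of their coordinates. Given the other classes, the contribution of the cubes of one class to $\int\varphi_lf\,du$ is a sum of $O(h^{-d})$ independent signs with coefficients at most $ah^d$.

Hölder's inequality over the classes now gives (A.7) with $\Lambda=Ch^d$. Since $k=K$, Lemma 3 yields

$$
\mathrm{TV}(EP_{\Phi,\sigma},Q_1)\le C\gamma^2+o(1),
$$

which is at most $\alpha$ for small $\gamma$ and large $m$.

*The case $r=1$.* We build random walls across which the sign may change, and on which the variance is correct on average.

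For $\mathbf j\in\mathbb Z^d$, let $t_{\mathbf j}$ be independent and uniform on $\{b,\dots,2b-1\}$. Put

$$
\mathcal S_{\mathbf j}=\{\lambda\in\mathbb Z^d:|\lambda-b\mathbf j|\in\{t_{\mathbf j},t_{\mathbf j}+1\}\},\qquad \mathcal S=\bigcup_{\mathbf j}\mathcal S_{\mathbf j}.
$$

Each wall $\mathcal S_{\mathbf j}$ has at most $Cb^{d-1}$ nodes, and it contains a given node with probability at most $2/b$. Only $O(k^d)$ indices $\mathbf j$ can give a wall that meets $\mathcal L$.

Independently of the walls, attach i.i.d. uniform labels to the nodes of $\mathbb Z^d$. Call a node a peak if its label exceeds those of all adjacent nodes. Each node is a peak with probability $3^{-d}$, and no two peaks are adjacent. Define

$$
\kappa_\lambda=\begin{cases}1,&\lambda\notin\mathcal S,\\ 3^d\,1\{\lambda\text{ is a peak}\},&\lambda\in\mathcal S.\end{cases}
$$

Given these weights, draw $\varphi$ as in Lemma 4. The model lies in $\mathcal P_1$ for small $\gamma$. Moreover, $\kappa=1$ outside a set of measure at most $Ch^dk^db^{d-1}=C/b$. Since $b\to\infty$, (A.5) gives $D\ge ca^2$.

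*Step 1: the signs hide the dependence.* Every node is within distance $b$ of some center $b\mathbf j$. A path from that node which leaves the cube $\{|\lambda-b\mathbf j|\le t_{\mathbf j}\}$ contains two adjacent nodes of $\mathcal S_{\mathbf j}$. At least one of them has weight zero. Every component in Lemma 4 therefore has at most $(4b)^d$ nodes, and

$$
\Lambda\le Ch^{2d}b^dK^d=Ck^{-d}.
$$

Apply Lemma 3 conditionally on $\kappa$, and use the convexity of TV. With $v=1+a^2(\kappa-1)$, we obtain

$$
\mathrm{TV}(EP_{\varphi,\sigma},EQ_v)\le C\gamma^2+o(1). \tag{A.8}
$$

*Step 2: the walls are not seen.* Put $\zeta_\lambda=\kappa_\lambda-1$, so that $v-1=a^2\sum_\lambda\zeta_\lambda\chi_\lambda$. Let primes denote an independent copy of the construction. The scalar case of (A.6) gives

$$
1+\chi^2(EQ_v,Q_1)\le e^{Cma^8}E\exp\Big(\sum_{\lambda,\lambda'\in\mathcal L}c_{\lambda\lambda'}\zeta_\lambda\zeta'_{\lambda'}\Big),\qquad c_{\lambda\lambda'}=\frac{na^4}2E\{\chi_\lambda(U)\chi_{\lambda'}(U)\}. \tag{A.9}
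$$

The coefficients vanish unless $|\lambda-\lambda'|\le1$. They are at most $C\eta$, where $\eta=ma^4h^d\asymp\gamma^4b^{-d}$.

Condition on both sets of walls. Divide the pairs $(\lambda,\lambda')$ into $9^d$ groups according to $\lambda'-\lambda$ and the residue of $\lambda$ modulo three. Within a group, the products $\zeta_\lambda\zeta'_{\lambda'}$ are bounded and centered. They are independent, because they depend on disjoint sets of labels, and they vanish unless $\lambda\in\mathcal S$ and $\lambda'\in\mathcal S'$. By Hölder's inequality and Hoeffding's lemma, the conditional expectation of the exponential in (A.9) is at most

$$
\exp\Big(C\eta^2\sum_{\mathbf j,\mathbf j'}N_{\mathbf j\mathbf j'}\Big),\qquad N_{\mathbf j\mathbf j'}=\#\{(\lambda,\lambda')\in\mathcal S_{\mathbf j}\times\mathcal S'_{\mathbf j'}:|\lambda-\lambda'|\le1\},
$$

where $\mathbf j$ runs over the $O(k^d)$ relevant indices.

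We have $N_{\mathbf j\mathbf j'}=0$ unless $|\mathbf j-\mathbf j'|\le5$, and

$$
N_{\mathbf j\mathbf j'}\le Cb^{d-1},\qquad EN_{\mathbf j\mathbf j'}\le Cb^{d-2}.
$$

For each fixed difference $\mathbf j'-\mathbf j$, these counts are independent. Also $\eta^2b^{d-1}\le C$. Apply Hölder's inequality over the $11^d$ differences, and use $e^z\le1+Cz$ for bounded $z\ge0$. This gives

$$
E\exp\Big(C\eta^2\sum_{\mathbf j,\mathbf j'}N_{\mathbf j\mathbf j'}\Big)\le\exp(C\eta^2k^db^{d-2})\le\exp(C\gamma^8K^db^{-2d-2})\le e^{C\gamma^8},
$$

where the last step uses (4.2). Hence $\mathrm{TV}(EQ_v,Q_1)\le C\gamma^4+o(1)$. Combining this with (A.8) and taking $\gamma$ small proves the theorem. $\square$

PROOF OF THEOREM 2. The upper bounds follow from Lemma 1 and $D_k\le Ck^{-2s}$.

For the lower bounds, suppose that two priors have nonrandom values of $\sigma^2$ at distance $t$, and mixture laws at distance $\mathrm{TV}\le1/2$. Then every estimator errs by at least $t/2$ with probability at least $1/4$ under one of the mixtures. For $r\ge2$, Theorem 1 supplies such a pair with $t\ge c\rho_2$.

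For $r=1$, take $K=\lceil m^{1/(4s+d)}\rceil$, $h=1/K$ and $a=\gamma h^s$. Then $ma^4h^d\le\gamma^4$ and $ma^8\to0$. Apply Lemma 5 with $\epsilon=3^{-d}/2$ and $J=\lceil\log m/\log\log m\rceil$.

Under prior $\iota\in\{0,1\}$, draw $z_\lambda$ independently from $\mu_\iota$, and set

$$
\kappa_\lambda=z_\lambda-\iota\delta,\qquad \sigma^2=1+\iota a^2\delta .
$$

Then draw $\varphi$ as in Lemma 4. Both priors are supported on $\mathcal P_1$ for small $\gamma$. Under either one, the variance function in Lemma 3 is

$$
v_z=1+a^2\sum_\lambda z_\lambda\chi_\lambda .
$$

A node has positive weight with probability at most $\epsilon$. Counting self-avoiding paths, we see that the expected size of its component is at most $\sum_{j\ge0}3^{dj}\epsilon^{j+1}\le1$. Thus $E\sum_{\mathcal C}(\#\mathcal C)^2\le\#\mathcal L$, and $E\Lambda\le Ch^d$. By Lemma 3 and Jensen's inequality, mixture $\iota$ is within $C\gamma^2+o(1)$ of $E_\iota Q_{v_z}$ in total variation.

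To compare $E_0Q_{v_z}$ with $E_1Q_{v_z}$, change the law of one coordinate $z_\lambda$ at a time. Fix all other coordinates. Let $Q^t$ be the law for $z_\lambda=t$, and let $v^0\ge1$ be the variance function for $t=0$. By (A.6),

$$
\int\frac{dQ^t\,dQ^{t'}}{dQ^0}=\Psi(tt'),\qquad \Psi(z)=\Big[E\big\{1-za^4\chi_\lambda(U)^2/v^0(U)^2\big\}^{-1/2}\Big]^n .
$$

The Taylor coefficients $\Psi_j$ of $\Psi$ are nonnegative. Since $Ja^4\to0$, for small $\gamma$ and large $m$ we have

$$
\Psi(J)\le\exp(CJma^4h^d)\le e^J.
$$

The first $J$ moments of $\mu_0$ and $\mu_1$ agree, so the Cauchy–Schwarz inequality gives

$$
\mathrm{TV}\Big(\int Q^td\mu_0,\int Q^td\mu_1\Big)^2\le\sum_{j>J}\Psi_j\Big\{\int t^jd(\mu_0-\mu_1)\Big\}^2\le(e/J)^J=m^{-1+o(1)} .
$$

There are at most $CK^d\le Cm^{1/3}$ coordinates. Hence $\mathrm{TV}(E_0Q_{v_z},E_1Q_{v_z})\le m^{-1/6+o(1)}$.

For small $\gamma$, the two mixtures are therefore within $1/2$ of each other. Their values of $\sigma^2$ differ by $a^2\delta\asymp\rho_2/J^2$, as required. $\square$

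PROOF OF THEOREM 3. By Lemma 1, (4.1) and Markov's inequality, with probability at least $1-\alpha/2$,

$$
\mathcal E\le C/m,\qquad |\hat\sigma_k^2-\sigma^2|+|\hat D-D|\le2D_k+C\rho_r . \tag{A.10}
$$

For $r\ge2$, we have $D_k\le C\rho_2$, which completes the proof. From now on let $r=1$, and write $g_1(x,u)=\tilde x^T\beta(u)$.

Given the first part, the conditional second moment of a residual at $W=w$ is

$$
v(w)=\sigma^2+x^T\Sigma x+g_1(w)^2+v^*(w),
$$

where $v^*(w)=EF_i^*(w)^2$ satisfies $\|v^*\|_P^2\le C\mathcal E$.

Now condition on the first two parts, and put $V=\|EY_i\|^2$. Let $\Pi$ be the projection in $L^2(P_W)$ onto the span of $H_K(u)\otimes x^{[2]}$. The bounds on the Gram matrix give

$$
V\asymp\|\Pi(v-\hat v)\|_P^2 .
$$

The vector $Y_i$ has dimension at most $CK^d$, and $EY_iY_i^T\preceq CI$. The $U$-statistic $\hat V$ therefore has conditional mean $V$ and conditional variance at most $C(V/m+K^d/m^2)$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,

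$$
|\hat V-V|\le V/2+CK^{d/2}/m. \tag{A.11}
$$

*The bound on $\mathcal P_0$.* Here $g_1=0$, so $v$ is within $C\mathcal E^{1/2}$ of a quadratic polynomial in $x$ in the norm $\|\cdot\|_P$. As in (A.2), the coefficients of $\hat v$ differ from their population values by $O(m^{-1/2})$ in root mean square. Hence

$$
EV\le CE\|v-\hat v\|_P^2\le C/m.
$$

Together with (A.11), this shows that $\hat\omega\le C\rho_1$ with probability at least $1-\alpha$.

*The bound on $\mathcal P_1$.* We claim that

$$
D_k\le C\{h^{2s}+bh^{-2s}(V+\mathcal E)\}. \tag{A.12}
$$

Put $f(w)=g_1(w)^2+\sigma^2+x^T\Sigma x-\hat v(x)$, so that $\|\Pi f\|_P^2\le C(V+\mathcal E)$.

The projection $\Pi$ acts separately on each set $\mathcal X\times I$, where $I$ is a fine cube. On its range, the supremum norm over $\mathcal X\times I$ is at most $CK^{d/2}$ times the $L^2(P_W)$ norm over that set. This follows from rescaling, finite dimensionality and condition (2). In particular, $\Pi$ is uniformly bounded in the supremum norm on each such set. With $t_I=\sup_{\mathcal X\times I}|\Pi f|$, we also get

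$$
K^{-d}\sum_It_I^2\le C(V+\mathcal E).
$$

Replacing $\beta$ by a Taylor polynomial on $I$ turns $f$ into an element of the range of $\Pi$. It changes $f$ by at most $Ch^s(\sup_I\|\beta\|+h^s)$. Therefore

$$
|f|\le t_I+Ch^s\big(\sup_I\|\beta\|+h^s\big)\qquad\text{on }\mathcal X\times I. \tag{A.13}
$$

Choose a cube $I_0$ that minimizes $t_I$, and a point $u_0$ that maximizes $\|\beta\|$ on $I_0$. With $\beta_0=\beta(u_0)$,

$$
f(x,u)-f(x,u_0)=\big[\tilde x^T\{\beta(u)-\beta_0\}\big]\big[\tilde x^T\{\beta(u)+\beta_0\}\big].
$$

By (A.1) and (A.13), on each fine cube $I$,

$$
\|\beta-\beta_0\|\,\|\beta+\beta_0\|\le Ct_I+Ch^s\big(\sup_I\|\beta\|+\|\beta_0\|+h^s\big).
$$

Lemma 2 applies, with $Ct_I$ in place of $t_I$ and with $\tau=Ch^s$. The resulting function $\tilde x^T\bar\beta(u)$ lies in the range of $\Pi_k$, so $D_k\le C\int\|\beta-\bar\beta\|^2du$. This proves (A.12).

On the events (A.10) and (A.11), we have $V+\mathcal E\le2\max(\hat V,0)+CK^{d/2}/m$. By (4.1) and (4.2), $bh^{-2s}\asymp\rho_1mK^{-d/2}$. Thus (A.12) gives $D_k\le C\hat\omega$, and (A.10) completes the proof. $\square$

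PROOF OF THEOREM 4. Part (i) follows directly from Theorem 3. For part (ii), take the prior of Theorem 1, and let $\sigma_1^2\le1-c\rho_r$ be its error variance. The interval contains $\sigma_1^2$ with probability at least $1-\alpha$ under $\bar P$, and hence with probability at least $1-2\alpha$ under $P^0$. It contains $1$ with probability at least $1-\alpha$ under $P^0$. It therefore contains both points with probability at least $1-3\alpha$. $\square$

PROOF OF THEOREM 5. The lower bound follows from Theorem 1. For the upper bound, let $C_*=C_{\alpha/3}$ be the constant of Theorem 3, and reject when

$$
\hat D+C_*\hat\omega>2C_*^2\rho_r .
$$

On $\mathcal P_0$ we have $D=0$, so the left side is at most $2C_*\hat\omega\le2C_*^2\rho_r$ with probability at least $1-2\alpha/3$. On $\mathcal P_r$, the left side is at least $D$ with probability at least $1-\alpha/3$. The sum of the two error probabilities is thus at most $\alpha$ for the alternative $D\ge3C_*^2\rho_r$. $\square$
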